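# The logarithmic price of simple universal priors in empirical Bayes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cannella, Teh, Han and Polyanskiy showed that the Bayes estimator pretrained on random priors with uniform atoms and Dirichlet weights has worst-case regret $O\big(\frac{\log^3 n}{n(\log\log n)^2}\big)$ in Poisson empirical Bayes. This exceeds the minimax rate by a factor $\log n$, and they proposed a prior-doubling inequality that would close the gap. We prove that their bound is tight and that the inequality is false. The lower bound holds in the Poisson and Gaussian models, for every fixed Dirichlet parameter, for every law of the number of atoms with polylogarithmic median, and at every test length from the training length onward. The proof constructs a test prior with one moment that the posterior can fit only by creating order $\log n/\log\log n$ improbable atoms at once.

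## 1 Introduction

In Poisson empirical Bayes (EB), unobserved means $\theta_1,\dots,\theta_n$ are sampled independently from an unknown prior $G_0$ on $\Theta=[0,A]$, and one observes $X_i\sim f_{\theta_i}=\mathrm{Poi}(\theta_i)$. In Gaussian EB, $\Theta=[-A,A]$ and $f_\theta=\mathsf N(\theta,1)$. Write $f_G=\int f_\theta\,G(d\theta)$ and $\theta_G(x)=\mathbb E_G[\theta\mid X=x]$. An estimator is judged by its excess risk over the oracle that knows $G_0$:
$$\mathsf{Regret}(\widehat\theta;G_0)=\frac1n\sum_{i=1}^n\mathbb E_{G_0}\big(\widehat\theta_i(X^n)-\theta_{G_0}(X_i)\big)^2 .$$
Put $L=\log n/\log\log n$. In both models the minimax regret has order $L^2/n$ [PW21, CW26].

A pretrained estimator [TJP25] is fitted on synthetic tasks whose priors are drawn from a *prior-on-priors* (PoP) $\Pi$. Perfect training returns the hierarchical Bayes estimator $\theta^n_\Pi=\mathbb E_\Pi[\theta^n\mid X^n]$. Cannella, Teh, Han and Polyanskiy [CTHP26] study the *simple PoP*, which has $\lceil c_0L\rceil$ independent uniform atoms and $\mathsf{Dir}(1,\dots,1)$ weights. They bound its regret by $O(L^2\log n/n)$ for every $G_0$. This leaves a question:

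> Is the extra factor $\log n$ lost by the analysis, or by the estimator?

It is lost by the estimator.

**Theorem 1.1.** *Let $\Pi$ be the simple PoP with a sufficiently large constant $c_0$. In both models,*
$$\sup_{G_0\in\mathcal P(\Theta)}\mathsf{Regret}(\theta_\Pi^n;G_0)\asymp\frac{\log^3n}{n(\log\log n)^2}.$$

The upper bounds are Theorems 1.1 and 3.2 of [CTHP26]. Our contribution is the lower bound.

Two remarks are in order. First, the loss is caused by the choice of PoP, since a least favorable PoP is exactly minimax [CTHP26, Proposition 1.1]. Second, more training data or a larger network cannot remove it by approximating $\theta^n_\Pi$ better. We show next that the natural ways of retuning the PoP cannot remove it either.

### 1.1 Finite-mixture PoPs and length generalization

**Definition 1.** Fix $\eta>0$ and $B\ge3$. Let $\Pi_k$ be the law of $\sum_{i=1}^kw_i\delta_{\lambda_i}$, where the $\lambda_i$ are i.i.d. uniform on $\Theta$ and, independently, $w\sim\mathsf{Dir}(\eta,\dots,\eta)$. A *finite-mixture PoP* is a mixture $\Pi=\sum_{k\ge1}\pi_k\Pi_k$ with $\sum_{k\le\log^Bn}\pi_k\ge\frac12$. The law $\pi$ is otherwise arbitrary and may depend on $n$.

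In the length generalization model of [CTHP26], an estimator trained at length $n$ acts on $m\ge n$ observations through a fractional posterior:
$$\theta^{n,m}_{\Pi,i}(X^m)=\int\theta_G(X_i)\,\Pi^\alpha(dG\mid X^m),\qquad \Pi^\alpha(dG\mid X^m)\propto\Pi(dG)\prod_{j=1}^mf_G(X_j)^\alpha,\qquad\alpha=\frac nm .$$
Its regret is averaged over the $m$ coordinates, and $\theta_\Pi^{n,n}=\theta^n_\Pi$.

**Theorem 1.2.** *In either model there are $c>0$ and $n_0$, depending only on $(A,\eta,B)$, with the following property. For every $n\ge n_0$ and every finite-mixture PoP $\Pi$, some $G_0\in\mathcal P(\Theta)$ satisfies*
$$\inf_{m\ge n}\mathsf{Regret}(\theta^{n,m}_\Pi;G_0)\ge c\,\frac{\log^3n}{n(\log\log n)^2}.$$

This contains the lower bound of Theorem 1.1. It also shows that, under the simple PoP, longer test sequences improve the worst-case regret by at most a constant factor.

### 1.2 Posterior contraction and prior doubling

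Let $H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$. Section 3.2 of [CTHP26] suggests removing the extra logarithm by proving that
$$\mathsf{Doub}(G_0,\rho)=\log\frac{\Pi\{G:H^2(f_{G_0},f_G)\le C_0\rho^2\}}{\Pi\{G:\chi^2(f_{G_0}\|f_G)\le\rho^2\}}$$
is $O(L)$. Both this bound and the contraction rate it would give are false.

**Theorem 1.3.** *The prior $G_0$ in Theorem 1.2 can be chosen so that the following also hold.*

1. *With probability at least $1-3/n$, the posterior given $X^n$ assigns mass at most $n^{-2}$ to $\{G:H^2(f_G,f_{G_0})\le cL\log n/n\}$, and its mean $\bar G$ lies outside this set.*
2. *For each fixed $C_0>1$ there is $\rho$ with $\rho^2\gtrsim L\log n/n$ and $\mathsf{Doub}(G_0,\rho)\gtrsim L\log n$.*

For comparison, the minimax squared Hellinger risk has order $L/n$ [PW21, JPW25, CW26].

Here is the idea. The hard prior $G_0$ has $s\asymp L$ tight clusters, with a very light atom between each two neighboring clusters. A competitor supported on the clusters alone has the same moments below some order $d\asymp L$. Under $\Pi$, making an atom light and isolated is less likely, by a factor $n^{-c}$, than placing it in a cluster.

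The main point is that the lower moments limit each isolated atom to correcting an $O(1/s)$ fraction of the error in the $d$th moment. Fitting that moment therefore costs a factor $n^{-cs}$ in prior mass, and the posterior instead accepts a squared Hellinger error of order $s\log n/n$. An error in the $d$th moment is amplified by a further factor $d$ in the regret.

### 1.3 Related work

**Hierarchical Bayes for EB.** Regret bounds through posterior contraction appear in [CTHP26, IK26]. Favaro and Fortini [FF26] obtain the rate $L^2\log n/n$ for a Dirichlet process PoP. They also prove that a uniform prior-mass condition cannot certify a squared Hellinger rate below $L\log n/n$, and leave open whether their posterior contracts faster. That is the closest earlier obstruction, and it concerns a method of proof. For the estimators considered here, we know of no earlier lower bound beyond the minimax one.

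**Overfitted mixtures.** Near-parametric contraction for normal mixtures goes back to [GV01], and priors on the number of atoms are treated in [MH18]. For a fixed truth and fixed $k$, the competition between merging and emptying surplus atoms is studied in [Wat09, RM11]. Our construction uses this competition at a growing number of sites, all tied to one moment.

**Techniques.** Deducing posterior lower bounds from a ratio of prior masses is standard [Cas08], and our treatment of distant priors follows [Wal04]. Moment expansions of mixtures are used as in [WY20]. The possibility of a factor $L$ between regret and squared Hellinger distance is known from [PW21, CW26]. Lifting measures through a polynomial map is a classical device for orthogonal polynomials [GVA88].

## 2 Analysis via moments

### 2.1 Preliminaries

Write $\ell=\log n$, and for a small constant $\gamma>0$ set
$$p=3+\lceil2/\eta\rceil,\quad s=\lfloor\gamma L\rfloor,\quad K=(p+1)s,\quad \Gamma_*=\frac{s\ell}{10^4p},\quad h=\frac{\ell^B}{\sqrt n},\quad\delta=\ell^{-B-10}.$$
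From now on, $c,C$ denote constants that depend on $(A,\eta,B)$ but not on $\gamma$. We fix $\gamma$ last and then take $n$ large. Constants hidden in $\asymp$ and $\gtrsim$ may depend on $\gamma$.

Let $\Lambda_d=2^{d-1}\sqrt{d!}\,\delta^{-d}$. For $d\le2K$ we have $\Lambda_d\le\ell^{Cd}$. Since $s\log\ell\le\gamma\ell$, a small $\gamma$ ensures
$$K\le L,\qquad\Lambda_{2K}\le n^{1/(100p)},\qquad \ell^{Cs^2}\le e^{\Gamma_*/4}\tag{1}$$
for each of the finitely many constants $C$ below.

Let $a$ be the midpoint of $\Theta$. Put $z=(\theta-a)/\sqrt a$ in the Poisson model and $z=\theta$ in the Gaussian model, and let $t=z/\delta$. We regard priors as measures in whichever coordinate is convenient. The *window* is $\{|t|\le1\}$, and $\omega\asymp\delta$ is the density of a uniform atom in the coordinate $t$. The Chebyshev polynomials are $T_j$ and $U_j$, and $\|q\|=\max_{|t|\le1}|q(t)|$.

Every test prior $G_0$ will be supported in the window, and we abbreviate $f_0=f_{G_0}$. Call $r$ *admissible* if $n^{-1/2}\le r\le\ell^2n^{-1/2}$. Given such an $r$ and a degree $2\le d\le2K$, define
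$$\varepsilon=r\Lambda_d,\qquad\Delta_j(G)=\frac1{\sqrt{j!}}\int z^j\,d(G-G_0),\qquad\mathcal N=\{G:H(f_G,f_0)\le h\}.$$

The next three lemmas are proved in Appendix A. The first compares moments with divergences.

**Lemma 2.1.** *(a) If $G\in\mathcal N$, then $|\Delta_j(G)|\le CH(f_G,f_0)$ for $j\le2K$. Moreover, every $q=\sum_{j\le d}q_jT_j(t)$ satisfies*
$$\Big|\int q\,d(G-G_0)-q_d\,\varepsilon\,\Delta_d(G)/r\Big|\le\ell^{-9}\varepsilon\|q\| .$$
*(b) Let $G$ be supported in the window. Suppose $|\int T_j\,d(G-G_0)|$ is at most $Dr$ for $j<d$, and at most $D\varepsilon2^{j-d}$ for $j\ge d$. Then $\chi^2(f_0\|f_G)\le CD^2r^2$.*

The second passes from prior mass to posterior mass.

**Lemma 2.2.** *Let $\Gamma_*\le\Gamma\le\ell^3$ and $\mathcal B=\{G:\chi^2(f_0\|f_G)\le\Gamma/(4n)\}$. Suppose that*
$$\Pi(\mathcal B)\ge e^{-\ell^{B+2}},\qquad\Pi(\mathcal E)\le e^{-\Gamma/2}\,\Pi(\mathcal B).\tag{2}$$
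*Let $m\ge n$, $\alpha=n/m$ and $m'\in\{m-1,m\}$. Then $\Pi^\alpha(\mathcal E\cup\mathcal N^c\mid X^{m'})\le n^{-2}$ with probability at least $1-3/n$ under $G_0$.*

The third turns a biased moment into regret. For a fixed polynomial $g$ with $g(0)=0$, let $g_G(x)=\mathbb E_G[g(z)\mid X=x]$.

**Lemma 2.3.** *Let $\mathsf E$ denote expectation over a random prior $G$ that lies in $\mathcal N$ with probability at least $1-n^{-2}$. Put $\bar G=\mathsf EG$ and $\widehat g=\mathsf E[g_Gf_G^\alpha]/\mathsf E[f_G^\alpha]$. Uniformly in $\alpha\in(0,1]$ and $j\le2K$,*
$$\|\widehat g-g_{G_0}\|_{L^2(f_0)}\ge\frac c{\sqrt{j!}}\Big|\int g(z)z^j\,d(\bar G-G_0)\Big|-o(n^{-1/2}).$$

### 2.2 A moment that the posterior misses

For a large constant $C_*$ and a small constant $c_*$, let
$$\mathcal B=\{G:\chi^2(f_0\|f_G)\le C_*r^2\},\qquad\mathcal E^\pm=\{G\in\mathcal N:\pm\Delta_d(G)\le c_*r\}.$$

**Lemma 2.4.** *For every finite-mixture PoP there are $G_0$, $d\le 2K$ and $\Gamma\in[\Gamma_*,\ell^3]$ with $d\Gamma\ge s\Gamma_*$ such that, for $r^2=\Gamma/(4C_*n)$, condition (2) holds with $\mathcal E=\mathcal E^+$ or with $\mathcal E=\mathcal E^-$.*

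The sets $\mathcal E^\pm$ are one-sided, so the errors of different posterior draws cannot cancel in the posterior mean.

**Proof of Theorems 1.2 and 1.3, assuming Lemma 2.4.** The functional $\Delta_d$ is affine and bounded by $C$. On the event of Lemma 2.2, the mean $\bar G$ of $\Pi^\alpha(\cdot\mid X^{m'})$ therefore satisfies
$$|\Delta_d(\bar G)|\ge c_*r/2.\tag{3}$$

Take $m'=m-1$ and $g(z)=z$. In the coordinate $z$, the last output of $\theta_\Pi^{n,m}$ is $\widehat g(X_m)$, and $X_m\sim f_0$ is independent of $\widehat g$. Lemma 2.3 with $j=d-1$ gives $\|\widehat g-g_{G_0}\|_{L^2(f_0)}\ge c\sqrt d\,r$. By symmetry of the coordinates, the regret is at least
$$cdr^2\ge cs\Gamma_*/n\asymp L^2\ell/n.$$
As $G_0$ does not depend on $m$, this proves Theorem 1.2.

By Lemma 2.1(a), the ball $\{H(f_G,f_0)\le cr\}$ is contained in $\mathcal E^+\cap\mathcal E^-$, and it contains no prior satisfying (3). Taking $m'=m=n$ proves the first part of Theorem 1.3.

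For the second part, $H^2\le\chi^2$ and (2) give
$$\Pi\{\chi^2(f_0\|f_G)\le C_*r^2\}\ge e^{\Gamma/2}\,\Pi\{\chi^2(f_0\|f_G)\le c^2r^2\}.$$
A bounded number of multiplications by $C_0$ carries $c^2r^2$ past $C_*r^2$. One of these steps multiplies the mass by $e^{\Omega(\Gamma)}$. Replacing the larger $\chi^2$ ball by the Hellinger ball of the same radius can only increase that ratio. ∎

### 2.3 Two hard priors

Lemma 2.4 rests on two constructions, proved in Appendix B. The first is the clustered prior of Section 1.2. It suffices for the simple PoP.

**Lemma 2.5.** *Let $d=2K-2$ and let $r$ be admissible. There are $G_0$, $V\ge e^{-C\ell^2}$ and $\beta\in[c\omega n^{-1/(4p)},1]$ such that*
$$\Pi_k(\mathcal B)\ge V\beta^k\quad(k\ge K),\qquad\Pi_k(\mathcal E^+)\le e^{-2\Gamma_*}V\beta^k\,\mathbf 1\{k\ge K-1\}\quad(k\ge1).$$

The second handles laws $\pi$ that penalize one additional atom very heavily.

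**Lemma 2.6.** *Let $1\le j<K$ and $d=2j$. Let $r$ be admissible and $\beta\ge c\omega n^{-1/(4p)}$. There are $G_0$ and $V\ge e^{-C\ell^2}$ such that*
$$\Pi_j(\mathcal B)\ge V,\qquad\Pi_k(\mathcal E^-)\le e^{\Gamma_*/4}V\beta^{k-j}\,\mathbf 1\{k>j\}\quad(k\ge1).$$

**Proof of Lemma 2.4.** Take $\beta$ from Lemma 2.5 with $r^2=\Gamma_*/(4C_*n)$, and put $Z_j=\sum_{k\ge j}\pi_k\beta^k$. Let $\Gamma_j=\ell^3$ for $j<K-1$, and let $\Gamma_{K-1}=\Gamma_*$.

Let $j$ be the first index below $K$ with $Z_{j+1}<e^{-\Gamma_j}Z_j$, and set $j=K$ if there is none. Since $\beta\ge1/n$, Definition 1 gives
$$Z_j\ge e^{-K\ell^3}Z_1\ge\tfrac12e^{-\ell^4-\ell^{B+1}}.$$

If $j=K$, use Lemma 2.5 and $\Gamma=\Gamma_*$. Then $\Pi(\mathcal B)\ge VZ_K$ and
$$\Pi(\mathcal E^+)\le e^{-2\Gamma_*}VZ_{K-1}\le e^{-\Gamma_*}VZ_K.$$

If $j<K$, use Lemma 2.6 with $\Gamma=\Gamma_j$ and the corresponding $r$. Here $\pi_j\beta^j\ge Z_j/2$. Hence $\Pi(\mathcal B)\ge V\pi_j\ge VZ_j/2$ and
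$$\Pi(\mathcal E^-)\le e^{\Gamma_*/4}V\beta^{-j}Z_{j+1}\le2e^{\Gamma_*/4-\Gamma}\,V\pi_j .$$

In both cases (2) holds. Also $d\Gamma\ge s\Gamma_*$, because either $d=2K-2$ or $\Gamma=\ell^3$. ∎

## 3 Discussions

### 3.1 Function estimation

Theorem 3.3 of [CTHP26] bounds the regret for estimating powers of $\theta$. That bound is tight as well.

**Theorem 3.1.** *In the Poisson model, fix an integer $\nu\ge1$ and let $\Pi$ be the simple PoP with large $c_0$. The hierarchical Bayes estimator of $\theta^\nu$ has worst-case regret of order $\frac{\log^{\nu+2}n}{n(\log\log n)^{\nu+1}}$.*

*Proof.* Only the lower bound is needed. The simple PoP has at least $K$ atoms, so the proof of Lemma 2.4 selects $d=2K-2$ and $r^2\asymp L\ell/n$. Let $\bar G$ be the posterior mean given $X^{n-1}$.

By [CTHP26, Appendix C.4], $\mathbb EH^2(f_{\bar G},f_0)=O(L\ell/n)$. By Markov's inequality and Lemma 2.1(a), with probability at least $1/2$ the event of Lemma 2.2 holds and $\max_{i\le d}|\Delta_i(\bar G)|=O(r)$.

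Apply Lemma 2.3 with $g=\theta^\nu-a^\nu$ and $j=d-\nu$. By (3), the leading term of $g$ contributes $\Omega(d^{\nu/2}r)$. The other terms contribute $O(d^{(\nu-1)/2}r)$. The regret is therefore $\Omega(d^\nu r^2)$. ∎

### 3.2 Scope

The lower bounds concern the ideal pretrained estimator in the worst case. The hard prior depends on $n$, and the constants are too small to predict behavior at practical sequence lengths.

The argument needs $\eta$ to be fixed. It does not cover $\eta\to0$ or the Dirichlet process, so the question in [FF26] remains open. Nor does it determine the sharp rate for the subexponential PoP of [CTHP26, Theorem 3.1].

## A Deferred proofs in Section 2.1

Let $\langle x\rangle=1+|x|$ and $u_G=f_G/f_a$, with $u_0=u_{G_0}$. The ratio $f_\theta/f_a$ is $e^{-\sqrt az}(1+z/\sqrt a)^x$ in the Poisson model and $e^{zx-z^2/2}$ in the Gaussian model. It equals $\sum_jz^j\phi_j(x)/\sqrt{j!}$, where the $\phi_j$ are the Charlier or Hermite polynomials, orthonormal under $f_a$. Thus
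$$u_G-u_0=\sum_j\Delta_j(G)\phi_j,\qquad\Delta_j(G)=\int\phi_j(f_G-f_0).$$
We use the bounds
$$|\phi_j(x)|\le\sqrt{j!}\,e^{C\langle x\rangle},\qquad\int\phi_j^2f_G\le C^j,\qquad\int\phi_j^2u_G^{\pm1}f_a\le e^{C\delta(j+1)},\tag{4}$$
the last for $G$ supported in the window.

The first is Cauchy's estimate on $|z|=1$. For the second, multiplying two generating functions and integrating against $f_\theta$ gives
$$\int\phi_j^2f_\theta=\sum_i\binom ji\frac{\varrho^{j-i}z^{2i}}{i!}\le(\varrho+z^2)^j,$$
where $\varrho=\theta/a$ in the Poisson model and $\varrho=1$ in the Gaussian model. This identity also holds for parameters outside $\Theta$, so exponential tilting gives $\int e^{\langle x\rangle}\phi_j^2f_a\le C^{j+1}$. In the window, $|\log u_G|\le C\delta\langle x\rangle$. Jensen's inequality for the probability density $\phi_j^2f_a$ then gives the third bound.

### A.1 Proof of Lemma 2.1

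(a) Let $H=H(f_G,f_0)\le h$, and suppose $|\psi|\le|\phi_j|$ with $j\le2K$. Write $f_G-f_0=2\sqrt{f_0}(\sqrt{f_G}-\sqrt{f_0})+(\sqrt{f_G}-\sqrt{f_0})^2$. Hölder's inequality, (4) and (1) give
$$\Big|\int\psi(f_G-f_0)\Big|\le2H\|\psi\|_{L^2(f_0)}+H^{3/2}\Big(\int\psi^4(f_G+f_0)\Big)^{1/4}\le CH.\tag{5}$$
Taking $\psi=\phi_j$ proves the first claim.

The coefficient of $t^{j-2i}$ in $T_j$ is at most $2^{j-1}j^i$ in absolute value. Hence $\int T_j\,d(G-G_0)=\Lambda_j(\Delta_j+O(j\delta^2h))$ for $1\le j\le d$. Since $\Lambda_{j-1}\le\delta\Lambda_j$ and $|q_j|\le2\|q\|$, the error in the second claim is at most $C\delta h\Lambda_d\|q\|\le\ell^{-9}\varepsilon\|q\|$.

(b) In the expansion $t^j=2^{-j}\sum_i\binom jiT_{|j-2i|}$, the terms of degree at least $d$ have total weight at most $2^{1-j}(j+1)^{(j-d)/2}$. Using $j!/d!\ge(j/e)^{j-d}$, we obtain
$$|\Delta_j|\le Dr\big(\delta^j+(3\delta)^{j-d}\mathbf 1\{j\ge d\}\big).$$
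Minkowski's inequality and (4) give $\chi^2(f_0\|f_G)^{1/2}\le\sum_j|\Delta_j|e^{C\delta(j+1)}\le CDr$. ∎

### A.2 Proof of Lemma 2.2

Let $\mathsf L_G=\prod_{i\le m'}f_G(X_i)/f_0(X_i)$. For $G\in\mathcal B$ we have $\mathbb E\mathsf L_G^{-1}\le e^{m\Gamma/(4n)}$. Apply Markov's inequality to the average of $\mathsf L_G^{-1}$ over $\mathcal B$, and then Jensen's inequality to $x\mapsto x^{-\alpha}$. With probability at least $1-1/n$,
$$\int\mathsf L_G^\alpha\,d\Pi\ge n^{-1}e^{-\Gamma/4}\,\Pi(\mathcal B).$$
Since $\mathbb E\mathsf L_G^\alpha\le1$, we also have $\int_{\mathcal E}\mathsf L_G^\alpha\,d\Pi\le n\Pi(\mathcal E)$ with probability at least $1-1/n$.

To handle $\mathcal N^c$, partition the priors by rounding their first $\lceil\ell\rceil$ moments in $z$ to precision $1/n$. There are at most $e^{C\ell^2}$ cells. Two priors in one cell satisfy $H^2\le\|u_G-u_{G'}\|_{L^2(f_a)}\le2/n$. By convexity of $H^2$, if a cell $\mathcal K$ meets $\mathcal N^c$, then every mixture over $\mathcal K$ has distance at least $h/2$ from $f_0$.

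Each new observation multiplies $\int_{\mathcal K}\mathsf L_G\,d\Pi$ by the likelihood ratio of such a mixture. Successive conditioning gives
$$\mathbb E\Big(\int_{\mathcal K}\mathsf L_G\,d\Pi\Big)^{1/2}\le(1-h^2/8)^{m'}.$$
Sum over cells and apply Markov's inequality. With probability at least $1-1/n$ we get $\int_{\mathcal N^c}\mathsf L_G\,d\Pi\le e^{-mh^2/5}$, and Jensen's inequality then gives $\int_{\mathcal N^c}\mathsf L_G^\alpha\,d\Pi\le e^{-\ell^{2B}/5}$.

The posterior mass in question is therefore at most $n^2e^{-\Gamma/4}+n\exp(\Gamma/4+\ell^{B+2}-\ell^{2B}/5)\le n^{-2}$. ∎

### A.3 Proof of Lemma 2.3

Constants here may depend on $g$. Every prior satisfies $u_G\le e^{C\langle x\rangle}$. On $\mathcal N$ we also have $u_G\ge e^{-C\langle x\rangle}$. In the Poisson model this holds because $G$ has mean $a+o(1)$, so that $G(\theta\ge a/2)\ge c$.

Conditioning on $\mathcal N$ thus changes $\widehat g(x)$ by at most $n^{-2}e^{C\langle x\rangle}$, and changes the right side of the lemma by $O(n^{-2})$. We may assume that $G\in\mathcal N$ almost surely.

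Put $v_G=\int g(z)(f_\theta/f_a)\,d(G-G_0)$ and $\Xi_G=|u_G-u_0|+|v_G|$. By Cauchy–Schwarz and (4), $|\Delta_i|\le C^{i+1}\min(h,1/\sqrt{i!})$. Splitting the sum at $i=3L$ gives
$$\|\Xi_G\|^2_{L^2(f_a)}\le C\sum_i(i+1)^{\deg g}\Delta_i^2\le n^{-1+o(1)}.$$

With $g_0=g_{G_0}$, we have the identities
$$u_0(g_G-g_0)=v_G-g_G(u_G-u_0),\qquad\widehat g-g_0=\mathsf E\Big[(g_G-g_0)\frac{u_G^\alpha}{\mathsf Eu_G^\alpha}\Big].$$
The first gives $|g_G-g_0|\le e^{C\langle x\rangle}\Xi_G$. The ratio in the second differs from $1$ by at most $e^{C\langle x\rangle}(\Xi_G+\mathsf E\Xi_G)$. Since $\Xi_G\le e^{C\langle x\rangle}$, it follows that
$$\big|u_0(\widehat g-g_0)-\mathsf Ev_G+g_0\,\mathsf E(u_G-u_0)\big|\le e^{C\langle x\rangle}\,\mathsf E\,\Xi_G^{3/2}.$$

Integrate the expression inside the absolute value against $\phi_jf_a$.

- By Hölder's inequality, (4) and (1), the total is at most $\sqrt{j!}\,n^{-3/4+o(1)}=o(n^{-1/2})$ in absolute value.
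- Since $|g_0|\le C\delta$, (5) bounds the term $g_0\,\mathsf E(u_G-u_0)$ by $C\delta h=o(n^{-1/2})$.
- The term $\mathsf Ev_G$ gives exactly $\int g(z)z^j\,d(\bar G-G_0)/\sqrt{j!}$.

Finally, $|\int\phi_j(\widehat g-g_0)f_0|\le C\|\widehat g-g_0\|_{L^2(f_0)}$ by (4). ∎

## B Deferred proofs in Section 2.3

Under $\Pi_k$, write $G=S^{-1}\sum_iW_i\delta_{t_i}$, where the $W_i$ are independent $\mathrm{Gamma}(\eta,1)$ variables and $S=\sum_iW_i$. The sum $S$ is independent of $G$.

### B.1 A volume bound

Let $D_N(\mu)=\det(\int t^{i+j}d\mu)_{0\le i,j<N}$, and let $\mathrm{Van}$ denote the Vandermonde determinant. The Cauchy–Binet formula gives
$$D_N\Big(\sum_iw_i\delta_{t_i}\Big)=\sum_{|I|=N}\mathrm{Van}(t_I)^2\prod_{i\in I}w_i .\tag{6}$$

**Lemma B.1.** *Fix $N\ge1$ with $2N\le d$, a Borel set $\mathcal C\subseteq\mathbb R$ and a function $F\ge0$. Suppose that each $G\in\mathcal S\subseteq\mathcal N$ has $D_N(G|_{\mathcal C})\ge D>0$, has $\int F\,dG\le1$, and has at least $J$ atoms outside $\mathcal C$. For a uniform atom $t$, suppose that*
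$$\mathbb E(1+F(t))^{-\eta}\le\beta_1,\qquad\mathbb E\big[(1+F(t))^{-\eta};\,t\notin\mathcal C\big]\le\beta_2 .$$
*Then*
$$\Pi_k(\mathcal S)\le C^kN!\,\omega^N\varepsilon^{2N-1}D^{-2}\beta_1^{k-N-J}\beta_2^J .$$

*Proof.* We may assume $k\ge N+J$, since otherwise the probability is zero. As $\mathbb P(k\le S\le2k)\ge c^k$, it suffices to bound the probability of $\{G\in\mathcal S,\ k\le S\le2k\}$.

On this event, (6) provides a set $I$ of $N$ atoms in $\mathcal C$ with
$$\mathrm{Van}(t_I)^2\prod_{i\in I}W_i\ge k^N2^{-k}D.\tag{7}$$
There is also a set $I'$ of $J$ atoms outside $\mathcal C$. Fix one of the at most $3^k$ pairs $(I,I')$, and condition on the variables indexed outside $I$.

The map $(W_I,t_I)\mapsto(\sum_{i\in I}W_it_i^j)_{0\le j<2N}$ is at most $N!$-to-one, because $2N$ moments determine an $N$-atomic measure. Its Jacobian is a confluent Vandermonde determinant, of absolute value $\mathrm{Van}(t_I)^4\prod_IW_i$. By Lemma 2.1(a), the moments of $G$ below order $2N$ are within $\varepsilon$ of those of $G_0$. So the image must lie in a fixed set of volume at most $(2k)^{2N}(2\varepsilon)^{2N-1}$.

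On (7), the density of $(W_I,t_I)$ divided by the Jacobian is at most
$$\frac{(C\omega)^N\prod_IW_i^\eta e^{-W_i}}{(\mathrm{Van}(t_I)^2\prod_IW_i)^2}\le(C\omega)^N4^kk^{-2N}D^{-2}.$$
The conditional probability is thus at most $C^kN!\,\omega^N\varepsilon^{2N-1}D^{-2}$.

The remaining variables must satisfy $\sum_{i\notin I}W_iF(t_i)\le2k$, with $t_i\notin\mathcal C$ for $i\in I'$. Since $\mathbb Ee^{-xW_i}=(1+x)^{-\eta}$, this has probability at most $e^{2k}\beta_1^{k-N-J}\beta_2^J$. ∎

### B.2 Proof of Lemma 2.5

Define $\tau$ by $\tau^{2p}=\varepsilon$. By (1), $n^{-1/(4p)}\le\tau\le n^{-1/(5p)}$.

**Step 1: the construction.** Let $\sigma_1$ be uniform on $p+1$ equally spaced points spanning $[-\tau/2,\tau/2]$. Let $P$ be the orthonormal polynomial of degree $p$ for the measure $(1-y^2)\sigma_1(dy)$. Then
$$P(y)=c_P\prod_{i=1}^p(y/\tau-\zeta_i),\qquad|\zeta_i|\le\tfrac12,\qquad c\le c_P\le C.$$
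The bounds on $c_P$ follow from the normalization, since some support point is at distance at least $\tau/(2p)$ from all zeros of $P$.

Let $\sigma_0$ be the interpolatory quadrature for $\sigma_1$ whose nodes are $\pm1$ and the zeros of $P$. Division by $(1-y^2)P$ shows that it is exact through degree $2p+1$. Its weights are positive, as one sees by integrating $(1\pm y)P^2$ and $(1-y^2)P^2/(y-\tau\zeta_i)^2$.

The $s$ inverse branches of $T_s$ on $[-1,1]$ are
$$\mathsf t_i(y)=\cos\vartheta_i(y),\qquad\vartheta_i(y)=\frac{(i-\frac12)\pi+(-1)^i\arcsin y}s.$$
Put $\mathrm{tr}[q](y)=\frac1s\sum_iq(\mathsf t_i(y))$. Summing over roots of unity shows that $\mathrm{tr}[T_j]$ equals $T_{j/s}$ if $s\mid j$, and vanishes otherwise. Define probability measures $G_0,G_1$ on the window by
$$\int q\,dG_e=\int\mathrm{tr}\big[2(1-t^2)q\big]\,d\sigma_e,\qquad e\in\{0,1\}.$$

If $\deg q<d$, the trace has degree at most $2p+1$, so the two integrals agree. Lemma 2.1(a) then gives
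$$\Big|\int q\,d(G-G_1)\Big|\le\ell^{-9}\tau^{2p}\|q\|\qquad(G\in\mathcal N,\ \deg q<d).\tag{8}$$

Let $R=P(T_s)^2$ and $Q=\frac12U_{s-1}^2R$. Then $2(1-t^2)Q=(1-T_s^2)R$, so $\int Q\,dG_0=0$. The polynomial $Q$ has degree $d$, top Chebyshev coefficient $c_P^24^{-p}\tau^{-2p}$, and norm at most $Cs^2\tau^{-2p}$. Given a constant $\kappa\le1/8$, to be chosen in Step 5, Lemma 2.1(a) lets us take $c_*$ so small that
$$\int Q\,dG\le\kappa\qquad(G\in\mathcal E^+).\tag{9}$$

**Step 2: every $G\in\mathcal E^+$ has many atoms outside the clusters.** Let $\mathcal C=\{t:|T_s(t)|\le\frac12\}$. By (8), $\int R\,dG=\int P^2d\sigma_1+o(1)=1+o(1)$. On $\mathcal C$ we have $Q\ge3R/8$. Hence (9) yields
$$\int_{\mathcal C}R\,dG\le3\kappa,\qquad\tfrac12\le\int_{\mathcal C^c}R\,dG\le2.\tag{10}$$

We now bound the contribution of a single atom $t_*\in\mathbb R$. Put $s'=\lfloor s/3\rfloor$ and $M=\sum_{j<s'}T_j(t_*)^2$. The identity $T_{2j}=2T_j^2-1$ implies $T_j^2+T_{2j}^2\ge\frac14$, so $M\ge s'/16$.

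The polynomial $q=M^{-1}\sum_{j<s'}T_j(t_*)T_j$ satisfies $q(t_*)=1$ and $\|q\|\le4$. Since $\deg q^2<s$, the trace of $q^2$ is its constant Chebyshev coefficient, which is at most $1/M$. By (8),
$$R(t_*)\,G(\{t_*\})\le\int q^2R\,dG\le\frac{2+o(1)}M+C\ell^{-9}\le\frac{100}s .$$
Together with (10), this shows that $G$ has at least $J=\lceil s/200\rceil$ atoms outside $\mathcal C$.

**Step 3: nondegeneracy.** For $p'\in\{p,p+1\}$ we claim that
$$\|q\|^2\le Cs^7\tau^{2-2p'}\int q^2dG_1\qquad(\deg q<p's).\tag{11}$$
Interpolate $q$ at the preimages under $T_s$ of $p'$ support points of $\sigma_1$. The Lagrange polynomial of a node $t_*=\mathsf t_i(y)$ is
$$\frac{T_s(t)-y}{T_s'(t_*)(t-t_*)}\prod_{y'\ne y}\frac{T_s(t)-y'}{y-y'}.$$
Its norm is at most $Cs\tau^{1-p'}$, because $\|T_s'\|=s^2$ and $|T_s'(t_*)|\ge s/2$. There are $p's$ nodes, each of $G_1$-mass at least $cs^{-3}$. This proves (11).

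Let $G\in\mathcal E^+$. By (8) and (11) with $p'=p+1$, every nonzero $q$ of degree at most $K-2$ satisfies
$$\int q^2dG\ge\tfrac34\int q^2dG_1>0.$$
So $G$ has at least $K-1$ atoms.

Now let $N=ps$ and $\deg q<N$. Outside $\mathcal C$ we have $R\ge c\tau^{-2p}T_s^{2p}$. There the extremal property of Chebyshev polynomials also gives $|q|\le\|q\|\max(1,|T_N|)\le C\|q\||T_s|^p$. By (10) and (11) with $p'=p$,
$$\int_{\mathcal C^c}q^2dG\le C\tau^{2p}\|q\|^2\le Cs^7\tau^2\int q^2dG_1 .$$
Therefore $\int_{\mathcal C}q^2dG\ge\frac12\int q^2dG_1$, and $D_N(G|_{\mathcal C})\ge2^{-N}D_N(G_1)$.

In (6) for $G_1$, keep one term that uses $p$ nodes on each branch. Nodes on the same branch are at least $c\tau s^{-2}$ apart. Nodes on different branches are at least $cs^{-2}$ apart. Hence
$$D_N(G|_{\mathcal C})\ge\ell^{-Cs^2}\tau^{sp(p-1)}.\tag{12}$$

**Step 4: the mass of $\mathcal B$.** Let $k\ge K$. Fix integers $k_i\in\{\lfloor k/s\rfloor,\lceil k/s\rceil\}$ summing to $k$, and assign $k_i\ge p+1$ atoms to branch $i$. There are $k!/\prod_ik_i!\ge(s/2e)^k$ assignments, and they lead to disjoint events below.

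Parametrize an atom on branch $i$ by $\xi\in[-1,1]$ and $b>0$ through
$$t=\mathsf t_i(\tau\xi),\qquad W=2(1-t^2)\,bk/s .$$
We have $|\mathsf t_i'(y)|=\sin\vartheta_i(y)/(s\sqrt{1-y^2})$. So the density of $(\xi,b)$ is at least
$$c\,\upsilon_i\,(k/s)^\eta b^{\eta-1}e^{-2kb/s},\qquad\upsilon_i=\frac{\omega\tau}s\sin^{2\eta+1}\vartheta_i(0).$$
Let $\rho_i=\sum b\,\delta_{\tau\xi}$, summed over the atoms on branch $i$. We require
$$\Big|\int y^j\,d(\rho_i-\sigma_1)\Big|\le r\qquad(0\le j\le2p).\tag{13}$$

To bound the probability of (13), single out $p+1$ atoms of the branch and consider the map $(b,\xi)\mapsto(\sum b\xi^j)_{0\le j\le2p+1}$. Its Jacobian is nonzero at the point representing $\sigma_1$, and this point does not depend on $n$. By the inverse function theorem, a fixed small neighborhood maps diffeomorphically onto a cube of some half-width $4c_1$.

Require $b\le c_1s/k$ for every other atom of the branch. This has probability at least $c\upsilon_i$ per atom, and shifts each $\xi$-moment by at most $2c_1$. Since $r\tau^{-2p}=1/\Lambda_d\le c_1$, the distinguished atoms then satisfy (13) on a set of volume at least
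$$c\prod_{j=0}^{2p}r\tau^{-j}=c\,\tau^{p(2p+1)}\Lambda_d^{-(2p+1)}.$$
On that set each of them has density at least $c\upsilon_ie^{-2k/s}$.

Multiply over branches and sum over assignments, using $\prod_i\sin\vartheta_i(0)=2^{1-s}$ and $k_i\le2k/s$. The resulting event has probability at least $V\beta^k$, where
$$\beta=c\,\omega\tau,\qquad V=\tau^{p(2p+1)s}\Lambda_d^{-(2p+1)s}\ge e^{-C\ell^2}.$$

It remains to check that $G\in\mathcal B$ on this event. Let $F_{ij}=2\sin^2\vartheta_i\cos(j\vartheta_i)$ and $M_j=(1+j/s)^{2p+1}$. Then
$$\frac Sk\int T_j\,dG=\frac1s\sum_i\int F_{ij}\,d\rho_i,\qquad\int T_j\,dG_e=\frac1s\sum_i\int F_{ij}\,d\sigma_e .$$
On $[-\frac12,\frac12]$, the derivatives of $F_{ij}$ through order $2p+1$ are at most $CM_j$. Taylor's theorem, (13) and $\tau^{2p+1}=r\Lambda_d\tau\le r$ give $|\int F_{ij}\,d(\rho_i-\sigma_1)|\le CM_jr$. The case $j=0$ shows that $S/k=1+O(r)$. Hence
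$$\Big|\int T_j\,d(G-G_1)\Big|\le CM_jr.$$

Since $|F_{ij}|\le2$, the function $F_{ij}$ differs from its Taylor polynomial of degree $2p-1$ by at most $CM_jy^{2p}$ on all of $[-1,1]$. Also $\int y^{2p}d\sigma_0=\int y^{2p}d\sigma_1\le\varepsilon$. So $|\int T_j\,d(G_1-G_0)|\le CM_j\varepsilon$, and this integral vanishes for $j<d$.

Finally, $M_j\le C2^{\max(j-d,0)}$. Lemma 2.1(b) gives $G\in\mathcal B$ for a large constant $C_*$.

**Step 5: the mass of $\mathcal E^+$.** Take $F=\frac15R\,(\kappa^{-1}\mathbf 1_{\mathcal C}+\mathbf 1_{\mathcal C^c})$. By (10), $\int F\,dG\le1$ on $\mathcal E^+$.

Outside $\mathcal C$ we have $F\ge c\tau^{-2p}\max(1,|t|)^{2p}$. As $2p\eta\ge4$, we may take $\beta_2=\omega\tau^2$. On $\mathcal C$, substitute $y=T_s(t)$ and use $\sum_i|\mathsf t_i'|\le2$ and $P(y)^2\ge c\min_i|y/\tau-\zeta_i|^{2p}$. This gives
$$\int_{\mathcal C}(1+F)^{-\eta}dt\le2p\tau\int_{\mathbb R}(1+cx^{2p}/\kappa)^{-\eta}dx\le C\kappa^{1/(2p)}\tau .$$
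So we may take $\beta_1=C\kappa^{1/(2p)}\omega\tau$.

Apply Lemma B.1 with $N=ps$, Step 2 and (12). Apart from a factor $\tau^k$, the exponent of $\tau$ is
$$2p(2N-1)-2sp(p-1)-N+J=p(2p+1)s+J-2p.$$
Its first term is exactly the exponent of $\tau$ in $V$. Thus
$$\Pi_k(\mathcal E^+)\le\big(C\kappa^{1/(2p)}\omega\tau\big)^k\,V\,\ell^{Cs^2}\,\tau^{J-2p}.$$
Choose $\kappa$ so small that the first factor is at most $\beta^k$. Since $\tau\le n^{-1/(5p)}$ and $J\ge s/200$, we have $\tau^{J-2p}\le e^{-9\Gamma_*}$. By (1), $\Pi_k(\mathcal E^+)\le e^{-2\Gamma_*}V\beta^k$. By Step 3, this mass vanishes for $k<K-1$. ∎

### B.3 Proof of Lemma 2.6

Let $G_1$ be uniform on the zeros of $T_j$, let $\mu$ be the arcsine law on $[-1,1]$, and put $G_0=(1-\varepsilon)G_1+\varepsilon\mu$. These three measures have the same moments below order $2j$.

**The mass of $\mathcal B$.** Under $\Pi_j$, place the $i$th atom within $r/j^2$ of the $i$th zero, and place the first $j-1$ weights within $r/j$ of $1/j$. This has probability at least $V=r^{2j-1}\ell^{-Cj}\ge e^{-C\ell^2}$.

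Such a prior is supported in the window and satisfies $|\int T_i\,d(G-G_1)|\le2r+ri^2/j^2$ for all $i$. Also $|\int T_i\,d(G_1-G_0)|\le2\varepsilon\mathbf 1\{i\ge2j\}$. So $G\in\mathcal B$ by Lemma 2.1(b).

**The mass of $\mathcal E^-$.** Let $G\in\mathcal N$. If $\deg q<j$, then $\|q\|^2\le2j\int q^2d\mu$, and Lemma 2.1(a) gives $\int q^2dG\ge\frac12\int q^2d\mu$. Hence $G$ has at least $j$ atoms, and $D_j(G)\ge2^{-j}D_j(\mu)\ge c^{j^2}$. The same lemma and (1) give
$$\int T_j^2\,dG=\frac\varepsilon2\Big(1+\frac{\Delta_d(G)}r+o(1)\Big)\le n^{-2/5}.\tag{14}$$

Suppose $G$ has exactly $j$ atoms. Choose $q$ of degree below $j$ that agrees with $T_j$ on them. Since $\int qT_j\,dG_0=0$,
$$\int T_j^2\,dG=\int qT_j\,dG\le\varepsilon\|q\|\le\varepsilon\Big(4j\int T_j^2\,dG\Big)^{1/2}.$$
Thus $\int T_j^2\,dG\le4j\varepsilon^2=o(\varepsilon)$, and (14) forces $\Delta_d(G)=-(1+o(1))r$. For $c_*\le\frac12$, every prior in $\mathcal E^-$ therefore has more than $j$ atoms.

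For $k>j$, apply Lemma B.1 with $N=j$, $J=0$, $\mathcal C=\mathbb R$ and $F=n^{2/5}T_j^2$. Splitting according to whether $|T_j|\le n^{-1/10}$, we may take $\beta_1=Cn^{-1/10}+n^{-\eta/5}$. This is $o(\beta)$, because $1/(4p)\le\min(1/16,\eta/8)$. By (1),
$$\Pi_k(\mathcal E^-)\le C^{j^2}\varepsilon^{2j-1}\beta^{k-j}\le\ell^{Cs^2}V\beta^{k-j}\le e^{\Gamma_*/4}V\beta^{k-j}.\qquad∎$$
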